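# Lower Bounds for the Ellipsoid Algorithm in Min-Max Location with Curved Distances: Generic Starts and Extremal Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume analysis of the ellipsoid algorithm is shown to be tight on individual location problems. We consider quasiconvex min-max problems with a unique optimum and smooth, positively curved pieces. For almost every starting ellipsoid, the objective values at the centers of the central-cut algorithm do not converge faster than the volume estimate predicts. For the best recorded value, we construct in each dimension $s\ge2$ a problem with one demand point and an elliptic norm on which the deep-cut algorithm attains the classical geometric rate at every step. The axis ratio of this norm tends to 1 as $s\to\infty$.

**Key Words.** Location theory, min-max programming, ellipsoid algorithm, lower bounds, rate of convergence.

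## 1. Introduction

Let $d_1,\dots,d_n\in\mathbb R^s$, $s\ge2$, be demand points, and let $\gamma_1,\dots,\gamma_n$ be gauges. Frenk, Gromicho, and Zhang (Ref. 1) study the problem

$$\text{(P)}\qquad \min_{x\in\mathbb R^s}\varphi(x),\qquad \varphi:=\max_{1\le i\le n}\varphi_i,\qquad \varphi_i(x):=f_i(\gamma_1(x-d_1),\dots,\gamma_n(x-d_n)),$$

where the $f_i$ are nondecreasing, differentiable, and quasiconvex. We write $x^*$ for an optimal solution, $\varphi^*$ for the optimal value, and $I(x)$ for the set of indices with $\varphi_i(x)=\varphi(x)$.

For a positive definite matrix $A$, put $\|x\|_A:=\langle x,Ax\rangle^{1/2}$. A *state* $(a,A)$ represents the ellipsoid $\{x:\|x-a\|_{A^{-1}}\le1\}$. A central cut with normal $g\ne0$ replaces it by

$$a^+:=a-\tau b,\qquad A^+:=\delta(A-\sigma bb^t),\qquad b:=Ag/\|g\|_A, \tag{1}$$

where

$$\tau:=1/(s+1),\qquad \sigma:=2/(s+1),\qquad \delta:=s^2/(s^2-1).$$

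The *central-cut algorithm* (Refs. 2 and 3) repeats this step with a generalized gradient $g$ of $\varphi$ at $a$, and it stops at a stationary point. Its ellipsoids $\mathcal E_m$, with states $(a_m,A_m)$, satisfy

$$\operatorname{vol}(\mathcal E_m)=\rho^{sm}\operatorname{vol}(\mathcal E_0),\qquad \rho:=\delta^{1/2}(1-\sigma)^{1/(2s)},$$

and $\log(1/\rho)\sim1/(2s^2)$ as $s\to\infty$.

Algorithm 3.1 of Ref. 1 starts from a ball of radius $r$ having $x^*$ in its interior. It may deepen a cut when $\varphi(a_m)$ exceeds the best recorded value $l_m$, and it makes a so-called norm cut when $a_m$ leaves the open ball. With $L$ a Lipschitz constant of $\varphi$, Theorem 3.1 of Ref. 1 gives

$$l_m-\varphi^*\le Lr\rho^m \tag{2}$$

for large $m$, with an additional gain for each deep cut. The argument compares $\mathcal E_m$ with a level set by volume, as does the earlier analysis of Goffin (Ref. 4). It makes no use of the smoothness or curvature of the distances. We ask whether these properties allow a better rate than the volume comparison gives.

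Information-based lower bounds do not answer this question. They are of order $s\log(1/\epsilon)$ (Ref. 5), whereas (2) corresponds to $s^2\log(1/\epsilon)$ steps, and they say nothing about a fixed instance. For linear inequalities, the slow progress of the method and the limiting shapes of its ellipsoids are discussed in Refs. 6–8. Pronzato, Wynn, and Zhigljavsky (Ref. 9) treat search algorithms, including the ellipsoid algorithm, as renormalized dynamical systems, and we borrow this viewpoint in Section 4. Refs. 10 and 11 prove upper bounds for modified algorithms. We know of no published lower bound at the volume rate for generic runs on a given curved objective.

We obtain two kinds of results.

(i) *Generic starts.* Under a smoothness and curvature assumption, which covers every weighted Euclidean min-max problem, the following holds for almost every starting ellipsoid. Either $\varphi(a_k)$ does not converge to $\varphi^*$, or a positive proportion of the centers lie on level sets whose volume is at least a fixed multiple of $\operatorname{vol}(\mathcal E_k)$ (Theorem 3.1). For a single elliptic norm, we prove a corresponding lower bound for starting balls, with any nonoptimal center and all but countably many radii (Theorem 3.2). These results concern the central-cut algorithm and its sequence of centers. They do not bound $l_m$ from below.

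(ii) *Recorded values.* For Algorithm 3.1 of Ref. 1, with deep cuts and norm cuts allowed, we construct a problem with one demand point and an elliptic norm such that $l_m-\varphi^*=c_sLr\rho^m$ for every $m$, where $c_s\sim1/(2s)$ (Theorem 4.1). The norm is asymptotically Euclidean, although the Euclidean norm itself gives the much better factor $s/(s+1)$. A similar run exists, from suitable starting ellipsoids, on every objective which is $C^3$ near $x^*$ with a positive definite Hessian there (Theorem 4.2).

The idea behind (i) is that the centers can outrun the volume only if some axis of the ellipsoid grows like $\delta^{k/2}$. Curvature makes the motion along such an axis very unstable. We show this with invariant cones, a standard tool of hyperbolic dynamics (Ref. 12). We then pull the exceptional set back to the start, as is done in proving that gradient descent avoids saddle points (Ref. 13).

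## 2. Properties of Central-Cut Runs

The terms *null* and *almost every* refer to Lebesgue measure, on $\mathbb R^s$ or on the set of states. A map $G$ is strongly monotone if $\langle G(x)-G(y),x-y\rangle\ge c\|x-y\|^2$ for some $c>0$.

**Assumption 2.1.** Problem (P) has a unique optimal solution $x^*$, and the following conditions hold.

(a) Outside a closed null set $\mathcal Z$, every $\varphi_i$ is $C^2$ with nonzero gradient.

(b) There is a closed ball $\mathcal X$ centered at $x^*$ such that, for each $i\in I(x^*)$, some Lipschitz continuous and strongly monotone map $G_i:\mathcal X\to\mathbb R^s$ is a positive multiple of $\nabla\varphi_i$ at every point of $\mathcal X\setminus\mathcal Z$. The multiple may depend on the point.

We take $\mathcal X$ so small that $I(x)\subseteq I(x^*)$ on $\mathcal X$.

**Example 2.1.** Let $\varphi_i(x)=h_i(\gamma_i(x-d_i))$, where $h_i$ is $C^2$ with $h_i'>0$ on $(0,\infty)$. Suppose that the unit ball of each $\gamma_i$, which need not be symmetric, has a $C^2$ boundary of positive curvature. Then $\varphi$ is strictly quasiconvex, so $x^*$ is unique. Away from 0, the Hessian of $\gamma_i^2$ is continuous, positive definite, and positively homogeneous of degree zero. Assumption 2.1 therefore holds with

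$$\mathcal Z=\{d_1,\dots,d_n\},\qquad G_i(x)=\nabla(\gamma_i^2)(x-d_i).$$

The same maps serve for $l_{p_i}$-norms with $1<p_i<\infty$, provided no coordinate of $x^*-d_i$ vanishes for $i\in I(x^*)$. In that case, $\mathcal Z$ is the union of the coordinate hyperplanes through the demand points. Subject to this proviso, the test problems of Ref. 1 are covered.

**Example 2.2.** Let $\varphi$ be a positively weighted sum of Euclidean distances to noncollinear demand points, and suppose that $x^*$ is not a demand point. This Weber problem satisfies Assumption 2.1 with $G_i=\nabla\varphi$ and $\mathcal Z=\{d_1,\dots,d_n,x^*\}$.

We list some identities for one step. Put $w:=\|g\|_A$ and $\nu:=\sigma/(1-\sigma)=2/(s-1)$. From (1), one obtains

$$\|b\|_{A^{-1}}=1,\qquad \langle g,b\rangle=w,\qquad [s/(s+1)]^2A\preceq A^+\preceq\delta A, \tag{3}$$

$$(A^+)^{-1}=\delta^{-1}\Big(A^{-1}+\frac{\nu}{w^2}gg^t\Big),\qquad a^+=a-\frac{A^+g}{s\|g\|_{A^+}}=a-\frac{s+1}{s^2w}A^+g. \tag{4}$$

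The step commutes with affine changes of variables and depends only on the direction of $g$.

**Lemma 2.1.** For every infinite run, the positive semidefinite limit $B:=\lim_k\delta^{-k}A_k$ exists, and

$$A_m=\delta^mB+\sigma\sum_{k\ge m}\delta^{m-k}b_kb_k^t,\qquad m\ge0. \tag{5}$$

**Proof.** By (1), the $k$th step subtracts $\sigma\delta^{-k}b_kb_k^t$ from $\delta^{-k}A_k$. A decreasing sequence of positive definite matrices converges, and summation gives (5). □

We call $B$ the *residual matrix* of the run. Note that $\tau b_k=a_k-a_{k+1}$ and $\sum_{j\ge0}\delta^{-j}=s^2$. Hence, if $B=0$, the future movements of the center bound the size of the present ellipsoid. We will show that this is the generic situation for convergent runs.

**Lemma 2.2.** Let Assumption 2.1(a) hold. For almost every starting state, the run is infinite and uniquely determined, and $a_k\notin\mathcal Z$ and $g_k=\nabla\varphi_i(a_k)$ for every $k$ and every $i\in I(a_k)$. Moreover, for each null set of states, almost every run avoids that set.

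**Proof.** Let $T_i$ be the step (1) with $g=\nabla\varphi_i(a)$, defined for $a\notin\mathcal Z$. Factor it as

$$(a,A)\mapsto(a,A^+)\mapsto(a^+,A^+).$$

The first map is a $C^1$ diffeomorphism, with inverse given by

$$A=\delta^{-1}\big(A^++\nu A^+gg^tA^+/\|g\|_{A^+}^2\big).$$

By (4), the second map is $C^1$ with Jacobian determinant $\det(I-J(a,A^+))$, where $J(a,t^2A^+)=tJ(a,A^+)$ for $t>0$. Along each such ray, the determinant is a polynomial in $t$ with constant term 1. By Fubini's theorem, it vanishes only on a null set. Elsewhere the map is a local diffeomorphism. Hence the preimage under $T_i$ of a null set is null.

Enlarge $\mathcal Z$ to a Borel set $\mathcal Z'$ by adding the points at which $\varphi_i=\varphi_j$ and $\nabla\varphi_i\ne\nabla\varphi_j$ for some $i,j$. The implicit function theorem shows that $\mathcal Z'$ is null. Outside $\mathcal Z'$, all active gradients coincide and are nonzero. Both assertions follow by taking preimages of null sets under all finite compositions of the $T_i$. □

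A state whose run has no center in $\mathcal Z'$ is called *regular*. To compare two states $(a,A)$ and $(\bar a,\bar A)$, we use

$$v:=a-\bar a,\qquad \Delta:=\max\{\|v\|_{A^{-1}},\ \|A^{-1/2}(\bar A-A)A^{-1/2}\|\},$$

where matrices carry the spectral norm. After both states have made a step, these quantities are denoted by $v^+$ and $\Delta^+$. Put $M:=18\sqrt\delta/\tau$.

**Lemma 2.3.** For every $N\ge1$, there exists $R_0=R_0(s,N)$ with the following property. Let $R\ge R_0$, and let two states with $v\ne0$ be cut with nonzero normals $g$ and $\bar g$. Put $u:=g-\bar g$, and suppose that

(a) $A=P+F$, with $P\succeq0$, $0\preceq F\preceq NI$, and all nonzero eigenvalues of $P$ in $[R^2,NR^2]$;

(b) $\langle u,v\rangle\ge\|v\|^2/N$ and $\|u\|\le N\|v\|$;

(c) $\|v\|$, $\|b\|$, $\|\bar b\|$, and $\|\bar g\|$ are at most $N$;

(d) $\Delta\le M\|v\|/R$.

Then

$$\|v^+\|\ge R\|v\|,\qquad \Delta^+\le M\|v^+\|/(\sqrt\delta R).$$

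**Proof.** The symbols $O$ and $o$ refer to $R\to\infty$ and are uniform for fixed $s$ and $N$. By (c) and (d), we have $\Delta=O(1/R)$. By (b) and (d),

$$\|v\|^2/N\le\|u\|_A\|v\|_{A^{-1}}\le M\|u\|_A\|v\|/R.$$

So both $\|v\|$ and $\|u\|$ are $O(\|u\|_A/R)$. In particular, $\langle u,Pu\rangle=(1-o(1))\|u\|_A^2$. Since $P^2\succeq R^2P$, this yields

$$\|Au\|\ge R\langle u,Pu\rangle^{1/2}-N\|u\|\ge(1-o(1))R\|u\|_A. \tag{6}$$

Introduce

$$w^\circ:=\|\bar g\|_A,\qquad b^\circ:=A\bar g/w^\circ,\qquad q:=\|u\|_A/w^\circ.$$

The definition of $\Delta$ gives

$$\|\bar g\|_{\bar A}=(1+O(\Delta))w^\circ,\qquad \|b^\circ-\bar b\|_{A^{-1}}=O(\Delta).$$

By (3) and (c), $\|\bar g\|_{\bar A}=\langle\bar g,\bar b\rangle\le N^2$. Hence $w^\circ=O(1)$, and so

$$\|v\|=O(q/R),\qquad \Delta=O(q/R^2). \tag{7}$$

With $w=\|g\|_A$, we have

$$w^\circ(b-b^\circ)=Au-(w-w^\circ)b,\qquad |w-w^\circ|\le\|u\|_A.$$

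Measuring this identity in the norm $\|\cdot\|_{A^{-1}}$ gives $\|b-b^\circ\|_{A^{-1}}\le2q$. Measuring it in the Euclidean norm, and using (6) and (c), gives $\|b-b^\circ\|\ge(1-o(1))Rq$. Also, $\|b^\circ-\bar b\|=O(R\Delta)$, because $\|A\|=O(R^2)$. By (7), it follows that

$$\|b-\bar b\|_{A^{-1}}\le(2+o(1))q,\qquad \|b-\bar b\|\ge(1-o(1))Rq.$$

Since $v^+=v-\tau(b-\bar b)$ and $\tau\le1/3$, we obtain for large $R$ that

$$\|v^+\|\ge\tau Rq/2,\qquad \|v^+\|_{A^{-1}}\le q. \tag{8}$$

Relations (7) and (8) give $\|v\|=O(\|v^+\|/R^2)$, which proves the first assertion.

Finally,

$$\bar A^+-A^+=\delta(\bar A-A)-\delta\sigma(\bar b\bar b^t-bb^t).$$

We have $\|b\|_{A^{-1}}=1$, $\|\bar b\|_{A^{-1}}=1+o(1)$, and $\delta\sigma\le8/9$. For large $R$, this difference therefore lies between $-4qA$ and $4qA$. Since $A^+\succeq(4/9)A$ by (3), relation (8) yields

$$\Delta^+\le9q\le18\|v^+\|/(\tau R)=M\|v^+\|/(\sqrt\delta R).\qquad\square$$

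**Theorem 2.1.** Under Assumption 2.1, the starting states for which $a_k\to x^*$ and $B\ne0$ form a null set.

**Proof.** Consider regular states all of whose centers lie in $\mathcal X$. In their runs, we may use the normal $G_{i_k}(a_k)$, where $i_k:=\min I(a_k)$. The vectors $b_k$ and the sums in (5) are bounded uniformly over these runs. Thus, for every sufficiently large integer $N$, the sums in (5) are at most $NI$, and conditions (b) and (c) of Lemma 2.3 hold whenever two such runs use the same index.

For such $N$, let $\mathcal Y_N$ consist of those states of this kind for which $B\ne0$, the smallest nonzero eigenvalue $R^2$ of $B$ satisfies

$$R\ge\max\{R_0(s,N),2n\},$$

and $\|B\|\le NR^2$. For $e$ in a countable dense set of unit vectors, let $\mathcal Y_{N,e}$ be the subset of $\mathcal Y_N$ on which $\|e\|_{A^{-1}}\le M/R$. These sets are Borel, since a regular run is a Borel function of its start. They cover $\mathcal Y_N$. Indeed, $M>1$, and $A\succeq B$ implies $\|e\|_{A^{-1}}\le1/R$ for a unit eigenvector $e$ of $B$ with nonzero eigenvalue.

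Take two distinct states $(a,A)$ and $(\bar a,A)$ in $\mathcal Y_{N,e}$, with the same matrix and with $a-\bar a$ parallel to $e$. They satisfy condition (d) of Lemma 2.3. Suppose that their runs use the same indices $i_0,\dots,i_{j-1}$. Let $B$ and $R$ belong to the first run. Lemma 2.3 applies successively at the steps $k=0,\dots,j-1$, with $P=\delta^kB$ and with $\delta^{k/2}R$ in place of $R$. Hence

$$\operatorname{diam}(\mathcal X)\ge\|a_j-\bar a_j\|\ge(2n)^j\|a-\bar a\|.$$

There are at most $n^j$ index sequences of length $j$. So each line $\{(a+te,A):t\in\mathbb R\}$ meets $\mathcal Y_{N,e}$ in a set of length at most $2^{-j}\operatorname{diam}(\mathcal X)$, for every $j$. By Fubini's theorem, $\mathcal Y_{N,e}$ is null, and therefore $\mathcal Y_N$ is null.

Now let a regular run satisfy $a_k\to x^*$ and $B\ne0$. Its tail from step $m$ has residual matrix $\delta^mB$. Thus $(a_m,A_m)\in\mathcal Y_N$ for some $N$ and all large $m$. By Lemma 2.2, this happens only for a null set of starts. □

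In the next section, the equality $B=0$ is converted into lower bounds.

## 3. Lower Bounds for Generic Starts

Define

$$\mathcal K(t):=\{x:\varphi(x)\le t\},\qquad V(t):=\operatorname{vol}(\mathcal K(t)),\qquad \Lambda:=4s^2(s+1),\qquad \beta_s:=(16\Lambda)^{-s/2}.$$

Since $\varphi$ is continuous and quasiconvex with a unique minimizer, the sets $\mathcal K(t)$ shrink to $x^*$ as $t\downarrow\varphi^*$. We use the Rogers–Shephard inequality (Ref. 14) in the form

$$\operatorname{vol}(\mathcal K-\mathcal K)\le4^s\operatorname{vol}(\mathcal K),$$

valid for every convex body $\mathcal K\subseteq\mathbb R^s$. The support function of a set $\mathcal C$ is denoted by $h_{\mathcal C}$.

**Theorem 3.1.** Let Assumption 2.1 hold. For almost every starting state, the central-cut run is infinite, and either $\limsup_k\varphi(a_k)>\varphi^*$ or both of the following statements hold.

(a) For every $m\ge0$,

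$$V\Big(\sup_{k\ge m}\varphi(a_k)\Big)\ge\beta_s\operatorname{vol}(\mathcal E_m).$$

(b) The indices $k$ with $V(\varphi(a_k))\ge\beta_s\operatorname{vol}(\mathcal E_k)$ have lower density at least $1/[2(4s+1)^2]$.

**Proof.** If $\varphi(a_k)\to\varphi^*$, then $a_k\to x^*$. By Lemma 2.2 and Theorem 2.1, we may therefore consider an infinite convergent run with $B=0$.

(a) Let $\mathcal K:=\mathcal K(\sup_{k\ge m}\varphi(a_k))$. This convex set has interior points. If it is unbounded, its volume is infinite and there is nothing to prove. Otherwise, put $\mathcal C:=\mathcal K-\mathcal K$. Since $\tau b_k\in\mathcal C$ for $k\ge m$, relation (5) gives

$$\|u\|_{A_m}^2\le\sigma s^2\tau^{-2}h_{\mathcal C}(u)^2\le\Lambda h_{\mathcal C}(u)^2,\qquad u\in\mathbb R^s.$$

Hence $\mathcal E_m-a_m\subseteq\sqrt\Lambda\,\mathcal C$, and (a) follows by taking volumes.

(b) Call $k$ *slow* if it satisfies the inequality in (b). Let $\mathcal K_k$ be the closure of the union of all $\mathcal K(t)$ with $V(t)<\beta_s\operatorname{vol}(\mathcal E_k)$, and put $\mathcal C_k:=\mathcal K_k-\mathcal K_k$. These convex bodies decrease with $k$, and

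$$\operatorname{vol}(\sqrt\Lambda\,\mathcal C_k)\le\operatorname{vol}(\mathcal E_k).$$

Consequently, some unit vector $u$ satisfies $\|u\|_{A_k}^2\ge\Lambda h_{\mathcal C_k}(u)^2$. Call such a vector *wide* at $k$.

Call step $k$ *short* if neither $k$ nor $k+1$ is slow. In that case, $\tau b_k\in\mathcal C_k$. If $u$ is wide at $k$ and step $k$ is short, then (1) gives

$$\|u\|_{A_{k+1}}^2\ge\delta\Big(1-\frac1{2s^2}\Big)\|u\|_{A_k}^2\ge e^{p}\|u\|_{A_k}^2,\qquad p:=\frac1{2s^2}.$$

By (3), every step satisfies $A_{k+1}\succeq e^{-q}A_k$, with $q:=2/s$.

We divide the run into blocks. Put $k_0:=0$. Given $k_j$, choose a vector $u_j$ which is wide at $k_j$. Let $k_{j+1}$ be the first $k>k_j$ with $\|u_j\|_{A_k}<\|u_j\|_{A_{k_j}}$, or $\infty$ if there is none. Since the $\mathcal C_k$ decrease, $u_j$ is wide for $k_j\le k<k_{j+1}$. Let $Z(k,m)$ count the steps in $[k,m)$ which are not short. For finite $m$ with $k_j\le m\le k_{j+1}$, we obtain

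$$p(m-k_j)-(p+q)Z(k_j,m)\le\log\big(\|u_j\|_{A_m}^2/\|u_j\|_{A_{k_j}}^2\big). \tag{9}$$

At the end of a block, the right side of (9) is negative. Summing over the completed blocks gives $(p+q)Z(0,k_j)\ge pk_j$.

The matrices $A_m$ are bounded by (5), and $A_{k_j}\succeq e^{-qk_j}A_0$. So the right side of (9) is always at most $qk_j+C$, with $C$ independent of $j$ and $m$. Hence, for $k_j\le m<k_{j+1}$,

$$(p+q)Z(0,m)\ge\max\{pk_j,\ pm-qk_j-C\}\ge\frac{p(pm-C)}{p+q}.$$

The last inequality averages the two terms with weights proportional to $q$ and $p$. We have $p/(p+q)=1/(4s+1)$, and each slow index affects at most two steps. This proves (b). □

**Corollary 3.1.** Let Assumption 2.1 hold, and suppose that $V(\varphi^*+\epsilon)/\epsilon^\kappa$ stays between two positive constants as $\epsilon\downarrow0$. Then, for almost every starting ellipsoid having $x^*$ in its interior, the central-cut run satisfies

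$$\min_{k\le m}\varphi(a_k)-\varphi^*=O(\rho^{sm/\kappa}),\qquad \limsup_{m\to\infty}\ \rho^{-sm/\kappa}(\varphi(a_m)-\varphi^*)>0.$$

**Proof.** The first relation is the usual volume estimate. For small $\epsilon$, we have $\mathcal K(\varphi^*+\epsilon)\subseteq\mathcal E_0$. This set stays inside $\mathcal E_m$ as long as all values found exceed $\varphi^*+\epsilon$, and then $V(\varphi^*+\epsilon)\le\rho^{sm}\operatorname{vol}(\mathcal E_0)$. The second relation holds under either alternative of Theorem 3.1. □

**Example 3.1.** At a sharp minimum, where $\varphi(x)-\varphi^*$ is comparable to $\|x-x^*\|$, we have $\kappa=s$. The factor in Corollary 3.1 is then the factor $\rho$ of (2).

More generally, let the active functions be $C^2$ near $x^*$, and let their gradients at $x^*$ span a space of dimension $j$. Suppose that some convex combination of them, with positive weights, has zero gradient at $x^*$ and a Hessian which is positive definite on the orthogonal complement of that space. Write $x-x^*=y+z$, with $y$ in the span and $z$ orthogonal to it. Near $x^*$, the error $\varphi(x)-\varphi^*$ is $O(\|y\|+\|z\|^2)$. It is bounded below by both $c\|y\|-C\|z\|^2$ and $c\|z\|^2-C\|y\|^2$. It is therefore comparable to $\|y\|+\|z\|^2$, and $\kappa=(s+j)/2$.

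In the plane, the factor in Corollary 3.1 is thus approximately $0.877$ for $j=2$, $0.840$ for $j=1$, and $0.770$ for $j=0$.

If $T$ is invertible, a ball start $(a_0,r^2I)$ for $\varphi\circ T$ corresponds to the start $(Ta_0,r^2TT^t)$ for $\varphi$. The preceding results therefore apply to starting balls, for almost every center and almost every linear distortion of the instance. For a fixed instance, the balls form a null set of states, and symmetry can make all of them exceptional. For one demand point with an elliptic norm, this effect can be determined exactly.

**Theorem 3.2.** Let $\varphi(x)=\|x-d_1\|_Q$, with $Q$ positive definite. Fix $a_0\ne d_1$, and let $j$ be the number of eigenspaces of $Q$ which are not orthogonal to $a_0-d_1$. Put

$$\rho_j:=\delta^{1/2}(1-\sigma)^{1/(2j)}.$$

For all but countably many $r>\|a_0-d_1\|$, the central-cut run from $(a_0,r^2I)$ is infinite, and there exist $c,C>0$ such that

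$$\min_{k\le m}\varphi(a_k)\le C\rho_j^m,\qquad \sup_{k\ge m}\varphi(a_k)\ge c\rho_j^m,\qquad m\ge0.$$

**Proof.** Use $Q^{1/2}(x-d_1)$ as the new variable. Then $\varphi$ is the Euclidean norm, $A_0=r^2Q$, and we may take $g_k=a_k$. Let $\mathcal W_k$ be the smallest $A_k$-invariant subspace containing $a_k$. The space $\mathcal W:=\mathcal W_0$ has dimension $j$. By induction, it contains all $a_k$ and $b_k$ and is invariant under all $A_k$. Moreover,

$$\det(A_m|_{\mathcal W})=\rho_j^{2jm}\det(A_0|_{\mathcal W}). \tag{10}$$

The volume estimate inside $\mathcal W$ gives the upper bound.

We next show that $\mathcal W_k=\mathcal W$ for every $k$, apart from countably many $r$. By the first identity in (4), a subspace containing $a_k$ is invariant under $A_k$ if and only if it is invariant under $A_{k+1}$. By the second,

$$a_{k+1}=D_ka_k,\qquad D_k:=I-\frac{s+1}{s^2w_k}A_{k+1},\qquad w_k^2=a_k^tA_ka_k.$$

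Hence $\mathcal W_{k+1}=\mathcal W_k$ whenever $D_k$ is invertible.

Consider an open interval of radii on which $D_0,\dots,D_{k-1}$ are invertible. On it, the numbers $w_0,\dots,w_k$ are analytic algebraic functions of $r$. Embed the field that they generate over $\mathbb R(r)$ into the algebraically closed field of complex Puiseux series in $r$. The images obey the same recursion. By induction, they have the form

$$a_i=a_0+O(r),\qquad A_i=r^2(S_i+O(r)),\qquad w_i=\pm r(\|a_0\|_{S_i}+O(r)).$$

Here $S_i$ is the positive definite matrix obtained from $Q$ by $i$ updates (1) with the fixed normal $a_0$. The image of $\det D_k$ is therefore $1+O(r)$. So $\det D_k$ is a nonzero algebraic function and has finitely many zeros on the interval. By induction on $k$, only finitely many radii are discarded at each step.

Fix one of the remaining radii. If the centers are unbounded, the lower bound is trivial. Otherwise, restrict all matrices to $\mathcal W$, and let $\Pi$ be the orthogonal projection onto the range of the restricted matrix $B$. From $A_ka_k=\langle a_k,b_k\rangle b_k$ and (5), we get

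$$\delta^kBa_k=\langle a_k,b_k\rangle\Pi b_k-\sigma\sum_{i\ge k}\delta^{k-i}\langle b_i,a_k\rangle\Pi b_i.$$

Put $\pi_k:=\sup_{i\ge k}\|\Pi a_i\|$. Since $\|\Pi b_i\|\le2\pi_k/\tau$ for $i\ge k$, it follows that $\|\Pi a_k\|\le C'\delta^{-k}\pi_k$, with $C'$ independent of $k$. Thus $\pi_k\le C'\delta^{-k}\pi_k$, and so $\pi_k=0$ for large $k$.

For such $k$, relation (5) shows that $\ker B$ is an $A_k$-invariant subspace containing $a_k$. Since $\mathcal W_k=\mathcal W$, we conclude that $B$ vanishes on $\mathcal W$. Taking traces in (5) now gives

$$j\,\det(A_m|_{\mathcal W})^{1/j}\le\operatorname{tr}(A_m|_{\mathcal W})\le8s^2(s+1)\sup_{k\ge m}\|a_k\|^2,$$

and (10) completes the proof. □

For the Euclidean norm, $j=1$ and $\rho_1=s/(s+1)<\rho$. The words "almost every" therefore cannot be removed from Corollary 3.1. An arbitrarily small perturbation of $Q$ can make its eigenvalues distinct. Then $j=s$ and $\rho_j=\rho$ for every center outside $s$ hyperplanes.

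## 4. Extremal Examples for the Recorded Value

The results so far leave room for an occasional center very close to $x^*$, and for gains from deep cuts. We now construct runs in which neither occurs. For the Euclidean norm, we look for a state which one step maps to an orthogonal image of itself, scaled by $\rho$. Put

$$\mu:=[(s+1)/(s-1)]^{1/s},\qquad \theta:=\log\mu,$$

so that $\mu^s=1+\nu$ and $\rho^2=\delta/\mu$.

The eigenvalues of the required matrix solve a system of Bethe type. We solve it by minimizing a convex energy, a device used for such systems by Yang and Yang (Ref. 15).

**Lemma 4.1.** There exist $\lambda_1,\dots,\lambda_s\in(0,1)$, with $\mu\lambda_i<\lambda_{i+1}$ for $i<s$, such that

$$\Big(\frac1{\lambda_i}-1\Big)^2\prod_{j\ne i}\frac{\lambda_j-\mu\lambda_i}{\mu\lambda_j-\lambda_i}=\rho^2\mu^{s-1},\qquad1\le i\le s. \tag{11}$$

They satisfy $2\lambda_s<(s-1)\mu$. As $s\to\infty$, we have $\lambda_i=1/2+O(\sqrt{(\log s)/s})$, uniformly in $i$.

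**Proof.** For $x<0$ and $|t|>\theta$, define

$$Y(x):=\log(\rho^2\mu^{s-1})-2\log(e^{-x}-1),\qquad \Theta(t):=\log\frac{\mu e^t-1}{e^t-\mu}.$$

The function $Y$ increases from $-\infty$ to $+\infty$, with $Y'>2$. The function $\Theta$ is odd. On $(\theta,\infty)$, it decreases from $+\infty$ and satisfies

$$0<\Theta(t)=\theta+\log\Big(1+\frac{1-\mu^{-2}}{e^{t-\theta}-1}\Big)\le\theta+\frac{2\theta}{t-\theta}. \tag{12}$$

In the variables $x_i=\log\lambda_i$, system (11) reads

$$Y(x_i)=\sum_{j\ne i}\Theta(x_i-x_j). \tag{13}$$

Let $\widetilde Y$ and $\widetilde\Theta$ be primitives of $Y$ and $\Theta$. They extend continuously to $(-\infty,0]$ and $[\theta,\infty)$, because the singularities are logarithmic. Minimize

$$\sum_i\widetilde Y(x_i)-\sum_{i<j}\widetilde\Theta(x_j-x_i)$$

subject to $x_{i+1}-x_i\ge\theta$ and $x_s\le0$. The first sum grows quadratically and the second at most linearly, so a minimizer exists. Along a segment from a boundary point to an interior point, the terms belonging to tight constraints have initial derivative $-\infty$, while the others have finite derivatives. Hence the minimizer is interior, and it satisfies (13).

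The inequality $2\lambda_s<(s-1)\mu$ is clear for $s\ge3$. For $s=2$, we have $\mu=\sqrt3$, and the right side of (11) is $4/3$. Multiplying the two equations gives $(1/\lambda_1-1)(1/\lambda_2-1)=4/3$. If $\lambda_2\ge3/4$, then $\lambda_1\le1/5$, and the left side of (11) for $i=2$ is at most

$$\frac19\cdot\frac{\sqrt3}{3/4-\sqrt3/5}<\frac12.$$

This is impossible, so $2\lambda_2<3/2<\mu$.

For the last assertion, let $x^\circ$ be the zero of $Y$. Take $h\ge2\theta$, and put $S:=\sum_{k=1}^{s-1}\Theta(kh)$. If $i$ maximizes $x_i-ih$, then $x_i-x_j\ge(i-j)h$ for $j<i$, while the terms with $j>i$ in (13) are negative. Hence $Y(x_i)\le S$, and every $x_j$ is at most $x^\circ+S/2+sh$. A minimizing index gives the symmetric lower bound. By (12),

$$|x_j-x^\circ|\le S/2+sh=O(s\theta+\theta h^{-1}\log s+sh).$$

We have $\theta=O(s^{-2})$ and $x^\circ=-\log2+O(1/s)$. For large $s$, the choice $h=s^{-3/2}\sqrt{\log s}$ completes the proof. □

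Let $H:=\operatorname{diag}(\lambda_1,\dots,\lambda_s)$, $A:=H^{-1}$, and $w:=1/[(s-1)\mu]$.

**Lemma 4.2.** There exist a vector $a$ with $\|a\|_A=w$ and an orthogonal matrix $U$ such that the central cut with $g=a$ gives

$$a^+=\rho Ua,\qquad A^+=\rho^2UAU^t.$$

Moreover,

$$2\sqrt{\lambda_s}\,\|a\|<1. \tag{14}$$

**Proof.** We use the classical formula for a rank-one update with prescribed eigenvalues (see Ref. 16). Since $\mu\lambda_i<\lambda_{i+1}$, we can define $z_i>0$ by

$$z_i^2:=(\mu-1)\lambda_i\prod_{j\ne i}\frac{\mu\lambda_j-\lambda_i}{\lambda_j-\lambda_i}.$$

Put $\widehat H:=H+zz^t$. Comparing residues and values at infinity shows that

$$\frac{\det(\widehat H-tI)}{\det(H-tI)}=1+\sum_i\frac{z_i^2}{\lambda_i-t}=\prod_i\frac{\mu\lambda_i-t}{\lambda_i-t}. \tag{15}$$

Therefore $\widehat H=\mu UHU^t$ for an orthogonal matrix $U$. The signs of the columns of $U$ are still free.

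Let $\hat z:=U^tz$. Since $H=\widehat H-zz^t$, the reciprocal of (15) equals $1-\sum_i\hat z_i^2/(\mu\lambda_i-t)$. Its residues give

$$\hat z_i^2=(\mu-1)\lambda_i\prod_{j\ne i}\frac{\lambda_j-\mu\lambda_i}{\mu(\lambda_j-\lambda_i)}.$$

Thus (11) says that $(1-1/\lambda_i)^2\hat z_i^2=\rho^2z_i^2$. Choose the signs of the columns so that $(1-1/\lambda_i)\hat z_i=\rho z_i$. This means that

$$(I-\mu\widehat H^{-1})z=\rho Uz.$$

Setting $t=0$ in (15) gives $\|z\|_A^2=\mu^s-1=\nu$. Hence $a:=wz/\sqrt\nu$ satisfies $\|a\|_A=w$. By (4),

$$A^+=\delta\widehat H^{-1}=\rho^2UAU^t,\qquad a^+=(I-\mu\widehat H^{-1})a=\rho Ua.$$

Finally, $\|a\|\le\sqrt{\lambda_s}\,w$, so (14) follows from Lemma 4.1. □

**Theorem 4.1.** For every $s\ge2$, there exist a problem $\varphi(x)=\|x-d_1\|_Q$ and an open starting ball of radius $r$ containing $d_1$, such that Algorithm 3.1 of Ref. 1 never stops, makes no deep cut and no norm cut, and satisfies

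$$l_m-\varphi^*=c_sLr\rho^m,\qquad m\ge0.$$

Here $L$ is the smallest Lipschitz constant of $\varphi$, and $c_s>0$. As $s\to\infty$, we have $c_s\sim1/(2s)$, and the condition number of $Q$ is $1+O(\sqrt{(\log s)/s})$.

**Proof.** For the Euclidean norm, the iteration commutes with orthogonal maps and with scaling. By Lemma 4.2, the central-cut run from $(a,A)$ therefore has centers $a_m=\rho^mU^ma$. By (14),

$$\|a\|_H<1,\qquad \|a_m-a\|_H\le2\sqrt{\lambda_s}\,\|a\|<1.$$

So the optimum and all centers lie in the interior of the starting ellipsoid.

Apply the linear map $H^{1/2}$. The starting ellipsoid becomes a ball of radius $r=1$, and the objective becomes $\|x\|_Q$, with $Q=A$ and $L=\lambda_1^{-1/2}$. No center leaves the ball, so no norm cut is called for. The values $\rho^m\|a\|$ decrease strictly, so $l_m=\varphi(a_m)$ and each objective cut has depth zero. Algorithm 3.1 of Ref. 1 thus follows this run.

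We obtain $c_s=\sqrt{\lambda_1}\,\|a\|$, which lies between $\lambda_1w$ and $\lambda_sw$. The asymptotic statements follow from Lemma 4.1. □

The factor $\rho$ in (2) therefore cannot be decreased, even for one demand point and an elliptic norm. The coefficient $Lr$ can be improved by a factor of at most $(2+o(1))s$. Since $\varphi^2$ has the same level sets as $\varphi$, the same run occurs on a convex quadratic whose condition number tends to 1.

The run also persists under smooth perturbations. The next result applies, for instance, to every Weber problem of Example 2.2.

**Theorem 4.2.** Let $\varphi$ be $C^3$ near $x^*$, with a positive definite Hessian at $x^*$. Then there exist arbitrarily small ellipsoids $\mathcal E_0$, having $x^*$ in their interior, with the following property. In affine coordinates in which $\mathcal E_0$ is a ball, Algorithm 3.1 of Ref. 1 started from $\mathcal E_0$ makes only central objective cuts. Moreover, $\rho^{-m}\|a_m-x^*\|$ stays between two positive constants, and $\rho^{-2m}(l_m-\varphi^*)$ has a finite positive limit.

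**Proof.** Choose coordinates in which $x^*=0$ and the Hessian is $I$. Let $a$, $A$, and $U$ be as in Lemma 4.2. For small $\epsilon>0$, put $\epsilon_k:=\epsilon\rho^k$, and write a central-cut run as

$$a_k=\epsilon_kU^kp_k,\qquad A_k=\epsilon_k^2U^kP_kU^{-k}.$$

In these variables, the normal at $p$ in step $k$ is $\epsilon_k^{-1}U^{-k}\nabla\varphi(\epsilon_kU^kp)$. On bounded sets, this map differs from the identity by $O(\epsilon_k)$ in the $C^1$ norm. If it is replaced by the identity, the recursion for $(p_k,P_k)$ becomes independent of $k$. That recursion is smooth near $(a,A)$, and $(a,A)$ is a fixed point of it by Lemma 4.2.

Hence $\xi_k:=(p_k-a,P_k-A)$ obeys

$$\xi_{k+1}=J\xi_k+N_k(\xi_k), \tag{16}$$

where $J$ is a fixed linear map and $N_k(0)=O(\epsilon_k)$. On a small ball of radius $t$ around 0, the map $N_k$ has Lipschitz constant $O(t+\epsilon)$.

We solve (16) by the Lyapunov–Perron method. Choose $\omega\in(\rho,1)$ which is not the modulus of an eigenvalue of $J$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues of modulus below and above $\omega$. On the space of sequences with finite norm $\sup_k\omega^{-k}\|y_k\|$, the formula

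$$(\mathcal Ry)_k:=\sum_{i<k}J^{k-1-i}\Pi_-y_i-\sum_{i\ge k}J^{k-1-i}\Pi_+y_i$$

defines a bounded operator, the negative powers being taken on the range of $\Pi_+$. It satisfies $(\mathcal Ry)_{k+1}=J(\mathcal Ry)_k+y_k$.

For $C$ large and then $\epsilon$ small, the map $\xi\mapsto\mathcal R((N_k(\xi_k))_k)$ is a contraction of the ball of radius $C\epsilon$ into itself. Its fixed point solves (16) with $\|\xi_k\|\le C\epsilon\omega^k$. Along the resulting run,

$$\|a_k\|=\epsilon_k(\|a\|+O(\epsilon\omega^k)),\qquad \varphi(a_k)-\varphi^*=\tfrac12\epsilon_k^2(\|a\|^2+O(\epsilon\omega^k)).$$

For small $\epsilon$, the values decrease strictly. By the strict inequality (14), the optimum and all centers lie in the interior of $\mathcal E_0$. As in Theorem 4.1, no deep cut or norm cut occurs, and the stated estimates follow. □

Two questions are not settled here. We do not know whether the lower bound of Corollary 3.1 holds for the recorded values from almost every start, nor what replaces it for generic runs with deep cuts.

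## References

1. FRENK, J. B. G., GROMICHO, J., and ZHANG, S., *General Models in Min-Max Continuous Location: Theory and Solution Techniques*, Journal of Optimization Theory and Applications, Vol. 89, pp. 39–63, 1996.
2. YUDIN, D. B., and NEMIROVSKII, A. S., *Informational Complexity and Efficient Methods for the Solution of Convex Extremal Problems*, Ekonomika i Matematicheskie Metody, Vol. 12, pp. 357–369, 1976.
3. SHOR, N. Z., *Cut-Off Method with Space Extension in Convex Programming Problems*, Cybernetics, Vol. 13, pp. 94–96, 1977.
4. GOFFIN, J. L., *Convergence Rates of the Ellipsoid Method on General Convex Functions*, Mathematics of Operations Research, Vol. 8, pp. 135–150, 1983.
5. NEMIROVSKY, A. S., and YUDIN, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, New York, 1983.
6. BLAND, R. G., GOLDFARB, D., and TODD, M. J., *The Ellipsoid Method: A Survey*, Operations Research, Vol. 29, pp. 1039–1091, 1981.
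7. GOFFIN, J. L., *Variable Metric Relaxation Methods, Part II: The Ellipsoid Method*, Mathematical Programming, Vol. 30, pp. 147–162, 1984.
8. TODD, M. J., *The Ellipsoid Method Redux*, arXiv:2301.07632, 2023.
9. PRONZATO, L., WYNN, H. P., and ZHIGLJAVSKY, A. A., *Dynamical Search: Applications of Dynamical Systems in Search and Optimization*, Chapman and Hall/CRC, Boca Raton, Florida, 2000.
10. BECK, A., and SABACH, S., *An Improved Ellipsoid Method for Solving Convex Differentiable Optimization Problems*, Operations Research Letters, Vol. 40, pp. 541–545, 2012.
11. RODOMANOV, A., and NESTEROV, Y., *Subgradient Ellipsoid Method for Nonsmooth Convex Problems*, arXiv:2106.13340, 2021.
12. KATOK, A., and HASSELBLATT, B., *Introduction to the Modern Theory of Dynamical Systems*, Cambridge University Press, Cambridge, England, 1995.
13. LEE, J. D., SIMCHOWITZ, M., JORDAN, M. I., and RECHT, B., *Gradient Descent Only Converges to Minimizers*, Proceedings of the 29th Conference on Learning Theory, pp. 1246–1257, 2016.
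14. ROGERS, C. A., and SHEPHARD, G. C., *The Difference Body of a Convex Body*, Archiv der Mathematik, Vol. 8, pp. 220–233, 1957.
15. YANG, C. N., and YANG, C. P., *Thermodynamics of a One-Dimensional System of Bosons with Repulsive Delta-Function Interaction*, Journal of Mathematical Physics, Vol. 10, pp. 1115–1122, 1969.
16. GU, M., and EISENSTAT, S. C., *A Stable and Efficient Algorithm for the Rank-One Modification of the Symmetric Eigenproblem*, SIAM Journal on Matrix Analysis and Applications, Vol. 15, pp. 1266–1276, 1994.
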